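\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{On the Stability of Electricity Market Dynamics:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two stability theorems of You, Jiang, Yeung, Gayme and Mallada for a real-time electricity market coupled with linearized swing dynamics. We derive both from one algebraic identity and Barb\u{a}lat's lemma, with no invariance principle and no well-posedness theory for discontinuous systems. Throughout, generation costs are strictly convex and differentiable, and the planner's problem has a solution. For aligned bidding, we show that the equilibrium set is stable and that every trajectory converges to a single equilibrium, provided that the reduced Lagrangian defining the closed loop exists and is differentiable. The observability hypothesis of the original theorem is not needed. For their misaligned price bidding law in the regularized market, completing one square gives the same conclusion when the costs are strongly convex and the regularization coefficient is positive and less than four times the smallest convexity modulus. This contains the original theorem for quadratic costs, with the same threshold.
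\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{lectricity} markets that clear within seconds act on the same timescale as the swings of generators. Prices move bids, bids move dispatch, and dispatch moves the grid frequency, which feeds back into prices. The clearing rules of such a market form a controller, and an efficient equilibrium is useful only if the closed loop reaches it.

The study of these \emph{market dynamics} began with \cite{alvarado}. Later designs obtained prices from the Lagrangian of a dispatch problem, with bids in quantity \cite{jokic,stegink1} or in price \cite{stegink2}. You, Jiang, Yeung, Gayme and Mallada \cite{you} placed these designs in one framework and proved two stability theorems.\footnote{All references to statements and proofs in \cite{you} are to its arXiv version.} When bidding is \emph{aligned} with the planner's goals, the loop is a projected saddle flow, and it converges under an observability assumption \cite[Theorem~3]{you} that has to be checked for each bidding mechanism. For a \emph{misaligned} price bidding law with quadratic costs, a regularized market restores convergence \cite[Theorem~5]{you}. The second theorem has its own proof, which factors a $4\times4$ block matrix and examines three candidate invariant sets. Both proofs invoke the invariance principle for Carath\'eodory systems \cite{bacciotti}.

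Invariance arguments are the usual treatment of projected saddle flows \cite{arrow}, whose vector fields are discontinuous. They have been developed through hybrid automata \cite{feijer}, projected dynamical systems \cite{cherukuri,hauswirth}, passivity \cite{yamashita} and, very concisely, maximal monotone mappings \cite{goebel}. The recent treatment of observability in \cite{liu} takes the same route. One first establishes, or imports, existence, uniqueness and continuous dependence of solutions. One then deduces that limit sets are invariant, and finally classifies the trajectories that dissipate no energy.

\subsubsection*{Contributions of this work}

We replace these three stages by a short argument along the given trajectory. An identity shows that the generators' scheduled outputs and the frequencies converge. By Barb\u{a}lat's lemma, when an unprojected variable converges, the right-hand side of its equation tends to zero. Convergence therefore passes from scheduled outputs to price bids, and from price bids to dispatch. It follows that every cluster point is an equilibrium. The switching of the projection is never examined.

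For strictly convex differentiable costs and a solvable planner's problem, this proves \cite[Theorem~3]{you} \emph{without} its observability assumption, for every aligned loop whose reduced Lagrangian exists and is differentiable (Theorem~\ref{th:aligned}). With one completed square in place of the block matrix, it also proves \cite[Theorem~5]{you}, and extends it from quadratic to strongly convex costs under the same bound on the regularization coefficient (Theorem~\ref{th:misaligned}). No result of \cite{you} is used, and all three of our lemmas are proved here.

The ingredients are classical. The quadratic Lyapunov function goes back to \cite{arrow}, and the cancellation in our identity underlies the passivity analyses in \cite{stegink1,yamashita}. Our chain of limits is an asymptotic counterpart of the identities derived on invariant sets in \cite{you,hauswirth,yamashita}. Repeated use of Barb\u{a}lat's lemma \cite{barbalat} is familiar from adaptive control \cite{slotine}, and a variant is applied to a different nonsmooth optimization flow in \cite{muehlebach}. The last step, recentering the Lyapunov function at a cluster point, is the Fej\'er--Opial argument \cite{opial}, also used in \cite{you,cherukuri,niederlander}. Our contribution is to show that these tools alone settle both theorems. The proof uses the structure of the planner's Lagrangian, so it does not replace the criteria of \cite{goebel,liu} for general convex-concave functions.

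Section~\ref{sec:setup} presents the model and the two tools. Sections~\ref{sec:aligned} and \ref{sec:misaligned} treat aligned and misaligned bidding, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsubsection*{Notation}

We write $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For scalars $a$ and $b\ge0$, let $[a]^+_b:=0$ if $b=0$ and $a\le0$, and $[a]^+_b:=a$ otherwise. Thus $[a]^+_b=0$ if and only if $a\le0$ and $ab=0$. For every $b^*\ge0$,
\begin{equation}\label{eq:proj}
(b-b^*)[a]^+_b\le(b-b^*)a ,
\end{equation}
because the two sides can differ only when the left is $0$ and the right is $-b^*a\ge0$. For a vector indexed by our variables, $[\cdot]^+_\eta$ applies $[\cdot]^+_{\eta_e}$ to the entry indexed by $\eta_e$, for each such entry, and leaves all other entries unchanged.

\section{Problem Formulation and Setup}\label{sec:setup}

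We first recall the model of \cite{you} and state the identity on which the analysis rests. We then describe the form shared by all the closed loops.

\subsection{Planner's Problem}

Consider a connected network with bus set $\mathcal N$ and incidence matrix $C$. The inertia $M$, damping $D$ and line sensitivity $B$ are positive definite diagonal matrices. Given a constant demand $d$ and a dispatch $q$, the angle differences $\theta$ across lines (denoted $\tilde\theta$ in \cite{you}) and the frequency deviations $\omega$ obey
\begin{equation}\label{eq:swing}
\dot\theta=C^T\omega,\qquad M\dot\omega=q-d-D\omega-CB\theta .
\end{equation}
Generator $j$ schedules an output $p_j$ at cost $J_j(p_j)$. We write $J(p)$ and $\nabla J(p)$ for the vectors of costs and marginal costs. The line limits read $H^T(q-d)\le F$, where the particular values of $H$ and $F$ will play no role.

\noindent\textbf{Planner's problem}
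\begin{equation}\label{eq:planner}
\begin{aligned}
\min_{p,q,\omega,\theta}\quad&\one^TJ(p)+\tfrac12\omega^TD\omega\\
\mathrm{s.t.}\quad&q=p&&:\ \alpha\\
&\one^T(q-d)=0&&:\ \lambda\\
&H^T(q-d)\le F&&:\ \eta\ge0\\
&q-d-D\omega-CB\theta=0&&:\ \nu
\end{aligned}
\end{equation}

\begin{assumption}\label{as:cost}
Each $J_j:\mathbb R\to\mathbb R$ is strictly convex and differentiable, and \eqref{eq:planner} has an optimal solution.
\end{assumption}

In particular, each $\nabla J_j$ is continuous and strictly increasing. The costs in \cite{you} are strictly convex and twice differentiable. Solvability is implicit there, and it is necessary, since every equilibrium of the loops below yields a solution.

Minimizing the Lagrangian of \eqref{eq:planner} over $\omega$ gives $\omega=\nu$, and we keep the symbol $\omega$ for this common value. With $w:=(p,q,\theta,\alpha,\lambda,\eta,\omega)$, the result is
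\begin{align*}
\bar L(w):={}&\one^TJ(p)+\alpha^T(q-p)-\lambda\one^T(q-d)\\
&+\eta^T\big(H^T(q-d)-F\big)\\
&+\omega^T(q-d-CB\theta)-\tfrac12\omega^TD\omega .
\end{align*}
This function is convex in the primal variables $(p,q,\theta)$ and concave in the dual variables $(\alpha,\lambda,\eta,\omega)$. The variable $\alpha$ serves as the price bid, and the clearing prices are
\[
\pi:=\lambda\one-H\eta-\omega .
\]
Let $f(w)$ be the gradient of $\bar L$ with the sign of its primal part reversed. We call its entries \emph{residuals}:
\begin{equation}\label{eq:f}
\begin{aligned}
f_p&=\alpha-\nabla J(p),&\quad f_\lambda&=-\one^T(q-d),\\
f_\alpha&=q-p,& f_\eta&=H^T(q-d)-F,\\
f_q&=\pi-\alpha,& f_\omega&=q-d-D\omega-CB\theta,\\
f_\theta&=BC^T\omega .
\end{aligned}
\end{equation}

A \emph{KKT point} is a point $w^*$ with $\eta^*\ge0$ and $[f(w^*)]^+_{\eta^*}=0$. As the constraints of \eqref{eq:planner} are affine, these are its optimal primal-dual solutions, and one exists under Assumption~\ref{as:cost}. All residuals vanish at $w^*$, except that $f_\eta(w^*)=-s$, where the slack $s$ satisfies $s\ge0$ and $s^T\eta^*=0$. Moreover $\omega^*=0$. Indeed, $f_\theta=0$ makes $\omega^*$ a multiple of $\one$, and $0=\one^Tf_\omega+f_\lambda=-\one^TD\omega^*$.

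Given a KKT point, write $\delta u:=u-u^*$ for any variable $u$. Our first tool is the following identity (proof in Appendix~\ref{ap:identity}).

\begin{lemma}\label{lm:identity}
For every KKT point $w^*$ and every $w$, we have $\delta w^Tf(w)=-R(w)$, where
\begin{equation}\label{eq:R}
R(w):=\delta p^T\big(\nabla J(p)-\nabla J(p^*)\big)+\omega^TD\omega+s^T\eta .
\end{equation}
\end{lemma}

All three terms of $R$ are nonnegative when $\eta\ge0$.

\subsection{Closed-Loop Structure}

Each grid-market-participant loop below has the form
\begin{equation}\label{eq:loop}
T\dot x=[G(x)]^+_\eta ,
\end{equation}
where $T$ is a positive definite diagonal matrix of time constants. Let $\mathbb I$ be the set of states whose $\eta$-entries, if any, are nonnegative. A \emph{trajectory} is a locally absolutely continuous map $x:[0,\infty)\to\mathbb I$ that satisfies \eqref{eq:loop} almost everywhere.\footnote{As in \cite{you}, the theorems describe the behavior of trajectories, and our proofs use neither their existence nor their uniqueness. Local existence for continuous $G$ is classical \cite{henry}, and the bound in Step~1 of each proof rules out escape in finite time.} The equilibrium set is
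\[
\mathbb E:=\{x\in\mathbb I\mid[G(x)]^+_\eta=0\}.
\]
It is \emph{globally asymptotically stable on $\mathbb I$} if it is Lyapunov stable and attracts every trajectory.

Our second tool is Barb\u{a}lat's lemma \cite{barbalat} (proof in Appendix~\ref{ap:barbalat}).

\begin{lemma}\label{lm:barbalat}
If $\varphi:[0,\infty)\to\mathbb R$ is uniformly continuous and $\int_0^t\varphi$ has a finite limit as $t\to\infty$, then $\varphi(t)\to0$.
\end{lemma}

\section{Aligned Market Dynamics}\label{sec:aligned}

In an aligned loop, each variable follows either gradient play or best response with respect to the planner's Lagrangian. This section treats all such choices at once.

\subsection{Grid-Market-Participant Loop}

Split the scalar coordinates of $w$ into \emph{state} variables, which follow gradient play, and \emph{reduced} variables, which follow best response. The variables $\theta$ and $\omega$ belong to the state, with time constants $B$ and $M$, so as to reproduce \eqref{eq:swing}. Every other coordinate may be of either kind. Write the state as $x=(z,\sigma)$, with $z$ primal and $\sigma$ dual.

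\begin{definition}\label{df:completion}
A \emph{completion} of $x$ is a point $w$ whose state entries are $x$, whose reduced $\eta$-entries are nonnegative, and which satisfies
\begin{equation}\label{eq:completion}
[f_u(w)]^+_\eta=0\quad\text{for every reduced coordinate }u.
\end{equation}
\end{definition}

By convexity, \eqref{eq:completion} says that the reduced variables form a saddle point of $\bar L$ for the given $x$: the primal ones minimize it and the dual ones maximize it. All saddle points have the same value, which defines the \emph{reduced Lagrangian} $\hat L(x):=\bar L(w)$. The aligned loop \cite[Eq.~(29)]{you} is \eqref{eq:loop} with
\begin{equation}\label{eq:G}
G:=\big(-\nabla_z\hat L,\ \nabla_\sigma\hat L\big).
\end{equation}

\begin{assumption}\label{as:defined}
The aligned loop is well defined, that is, every $x$ has a completion and $\hat L$ is differentiable.\footnote{Requiring this only on $\mathbb I$ is equivalent. Setting the state entries of $\eta$ to zero, and shifting $\omega$ so that $\pi$ is unchanged, maps any $x$ into $\mathbb I$. This preserves \eqref{eq:completion} and changes $\bar L$ by a polynomial in $x$.}
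\end{assumption}

\begin{remark}
Assumption~\ref{as:defined} spells out the setting of \cite{you}. There $\hat L$ is assumed finite and is defined by evaluating $\bar L$ at the optimizers, these optimizers satisfy \eqref{eq:completion} \cite[Appendix~B]{you}, and the loop is written in terms of $\nabla\hat L$. We do not require completions to be unique, bounded or continuous in $x$.
\end{remark}

The standard envelope property expresses the loop in terms of the residuals (proof in Appendix~\ref{ap:envelope}).

\begin{lemma}\label{lm:envelope}
Under Assumptions~\ref{as:cost} and \ref{as:defined}, the field $G$ in \eqref{eq:G} is continuous, and $G_u(x)=f_u(w)$ for every state coordinate $u$ and every completion $w$ of $x$.
\end{lemma}

\subsection{Asymptotic Stability}

We can now state the main result (proof in Appendix~\ref{ap:aligned}).

\begin{theorem}\label{th:aligned}
Let Assumptions~\ref{as:cost} and \ref{as:defined} hold. For the aligned loop \eqref{eq:loop}, \eqref{eq:G}, the set $\mathbb E$ is globally asymptotically stable on $\mathbb I$, and every trajectory is bounded and converges to a single point of $\mathbb E$. Moreover, for any choice of completions along the trajectory, $q(t)\to q^*$, $\pi(t)\to\nabla J(q^*)$ and $\omega(t)\to0$, where $q^*$ is the optimal dispatch of \eqref{eq:planner}.
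\end{theorem}

Theorem~\ref{th:aligned} contains \cite[Theorem~3]{you}. That theorem assumes in addition that every trajectory with $\hat L(z^*,\sigma(t))\equiv\hat L(z(t),\sigma^*)\equiv\hat L(z^*,\sigma^*)$ is constant. A market designer therefore need not verify this observability condition, as is done for two mechanisms in \cite[Propositions~1 and~2]{you}.

\subsection{Illustrative Examples}

\subsubsection{Quantity Bidding}
Reduce $q$ and $\alpha$. The completion is $q=p$, $\alpha=\pi$, so Assumption~\ref{as:defined} holds. Generators bid according to $T^p\dot p=\pi-\nabla J(p)$, where $T^u$ denotes the block of $T$ for the variable $u$.

\subsubsection{Price Bidding}
Reduce $p$. The completion is $p=(\nabla J)^{-1}(\alpha)$, and
\[
T^\alpha\dot\alpha=q-(\nabla J)^{-1}(\alpha),\qquad T^q\dot q=\pi-\alpha .
\]
This law is defined for all bids exactly when each $\nabla J_j$ maps onto $\mathbb R$. Assumption~\ref{as:defined} then holds, because the convex conjugate of $J_j$ is finite and, by strict convexity of $J_j$, differentiable.

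Both reductions act bus by bus. Theorem~\ref{th:aligned} thus also covers markets in which some generators bid quantities and others bid prices, with surjectivity needed only for the latter.

\section{Misaligned Market Dynamics}\label{sec:misaligned}

We next apply the same argument to the misaligned loop of \cite[Section~IV]{you}.

\subsection{Misaligned Bidding and Market Modification}

Suppose that each generator computes its desired output from the clearing price instead of its own bid. This can destabilize the price bidding market \cite{you}. The remedy proposed there is a regularization with a virtual dispatch $\hat q$ and a coefficient $\rho>0$. The state is $x:=(\hat q,\theta,\alpha,\lambda,\eta,\omega)$, and it determines $w$ through
\begin{equation}\label{eq:mis-w}
p=(\nabla J)^{-1}(\pi),\qquad q=\hat q+\frac1\rho(\pi-\alpha).
\end{equation}
The loop consists of \eqref{eq:swing} and
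\begin{equation}\label{eq:mis}
\begin{aligned}
T^{\hat q}\dot{\hat q}&=\pi-\alpha,&\quad T^\lambda\dot\lambda&=-\one^T(q-d),\\
T^\alpha\dot\alpha&=q-p,& T^\eta\dot\eta&=[H^T(q-d)-F]^+_\eta .
\end{aligned}
\end{equation}
This is \eqref{eq:loop} with $G:=(f_q,f_\theta,f_\alpha,f_\lambda,f_\eta,f_\omega)$.

\subsection{Asymptotic Stability}

We assume that the costs are strongly convex, with moduli $c_j>0$:
\begin{equation}\label{eq:strong}
(a-b)\big(\nabla J_j(a)-\nabla J_j(b)\big)\ge c_j(a-b)^2\quad\forall a,b\in\mathbb R .
\end{equation}
Then $(\nabla J)^{-1}$ is defined everywhere and continuous, and so is $G$. The following theorem gives a range of $\rho$ for which the loop converges (proof in Appendix~\ref{ap:misaligned}).

\begin{theorem}\label{th:misaligned}
Let Assumption~\ref{as:cost} and \eqref{eq:strong} hold, and let $0<\rho<4\min_{j\in\mathcal N}c_j$. For the loop \eqref{eq:swing}, \eqref{eq:mis-w}, \eqref{eq:mis}, the set $\mathbb E$ is globally asymptotically stable on $\mathbb I$, and every trajectory is bounded and converges to a single point of $\mathbb E$. Moreover, $q(t)\to q^*$, $\pi(t)\to\nabla J(q^*)$ and $\omega(t)\to0$.
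\end{theorem}

The quadratic costs $J_j(a)=\frac{c_j}{2}a^2+\bar c_ja$ satisfy \eqref{eq:strong} with equality. This case gives \cite[Theorem~5]{you}.

\subsection{Underlying Rationale: Completing a Square}

The proof shows where the threshold comes from. Misalignment adds the indefinite term $-\delta p^T(\pi-\alpha)$ to the dissipation $R$, and regularization adds $\|\pi-\alpha\|^2/\rho$. The sum of the two is at least $-\frac\rho4\|\delta p\|^2$. The curvature of the costs contributes at least $\sum_jc_j\,\delta p_j^2$ to $R$, which covers this loss when $\rho<4\min_jc_j$.

\section{Conclusion}\label{sec:conclusion}

This paper gives one elementary proof of the two stability theorems of \cite{you}, for strictly convex differentiable costs and a solvable planner's problem. Dissipation makes the scheduled outputs and the frequencies converge, and Barb\u{a}lat's lemma carries this convergence through the remaining equations. Every well-defined aligned loop therefore converges without an observability assumption. The regularized misaligned loop converges for strongly convex costs whenever $0<\rho<4\min_jc_j$.

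\appendix

\subsection{Proof of Lemma~\ref{lm:identity}}\label{ap:identity}

Expand $\delta w^T(f(w)-f(w^*))$ using \eqref{eq:f}. The variables are coupled in six pairs, namely $(p,\alpha)$, $(q,\alpha)$, $(q,\lambda)$, $(q,\eta)$, $(q,\omega)$ and $(\theta,\omega)$. Each pair contributes the same bilinear term twice, with opposite signs. What remains is
\[
-\delta p^T\big(\nabla J(p)-\nabla J(p^*)\big)-\omega^TD\omega .
\]
Adding $\delta w^Tf(w^*)=-s^T\delta\eta=-s^T\eta$ gives $-R(w)$. \qed

\subsection{Proof of Lemma~\ref{lm:barbalat}}\label{ap:barbalat}

We use the direct argument of \cite{farkas}. Given $\varepsilon>0$, choose $h>0$ such that $\varphi$ varies by at most $\varepsilon$ on every interval of length $h$. Then $|\varphi(t)|\le\varepsilon+h^{-1}\big|\int_t^{t+h}\varphi\big|$, and the last integral tends to zero as $t\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lm:envelope}}\label{ap:envelope}

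Let $w=(z,y,\sigma,v)$ complete $(z,\sigma)$, where $y$ and $v$ are the primal and dual reduced variables. If $(z',y',\sigma,v')$ completes $(z',\sigma)$, then
\[
\hat L(z',\sigma)\ge\bar L(z',y',\sigma,v)\ge\hat L(z,\sigma)+\nabla_z\bar L(w)^T(z'-z).
\]
The first inequality holds because $v'$ is a maximizer. The second follows from convexity and $\nabla_y\bar L(w)=0$. Symmetrically, if $(z,y',\sigma',v')$ completes $(z,\sigma')$, then $\nabla_v\bar L(w)^T(v'-v)\le0$ by \eqref{eq:completion}, and
\[
\hat L(z,\sigma')\le\bar L(z,y,\sigma',v')\le\hat L(z,\sigma)+\nabla_\sigma\bar L(w)^T(\sigma'-\sigma).
\]
As $\hat L$ is differentiable, these bounds force $\nabla\hat L(x)=\nabla_x\bar L(w)$, which is the claimed formula. They also show that each partial derivative of $\hat L$ is the infimum of its difference quotients from one side and the supremum of those from the other. Each quotient is continuous in $x$. The partial derivative is thus both upper and lower semicontinuous. \qed

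\subsection{Proof of Theorem~\ref{th:aligned}}\label{ap:aligned}

Fix a trajectory $x(t)$ and any completion $w(t)$ of $x(t)$ for each $t$. Let $w^*$ be any KKT point, let $x^*$ be its state entries, and define
\begin{equation}\label{eq:Vg}
V(x):=\tfrac12\,\delta x^TT\,\delta x,\qquad g(x):=-\delta x^TG(x).
\end{equation}
The argument has three steps.

\smallskip
\noindent\textbf{Step 1}: \emph{$p\to p^*$, $\omega\to0$ and $s^T\eta\to0$.}

By \eqref{eq:proj} and \eqref{eq:completion}, each reduced coordinate $u$ satisfies $\delta u\,f_u(w)\ge0$. Dropping these terms from the identity of Lemma~\ref{lm:identity}, and using Lemma~\ref{lm:envelope}, gives $g(x)\ge R(w)\ge0$. By \eqref{eq:proj} again,
\begin{equation}\label{eq:Vdot}
\dot V=\delta x^T[G(x)]^+_\eta\le-g(x)\le0\quad\text{almost everywhere}.
\end{equation}
Hence $x(t)$ stays in a compact subset of $\mathbb I$, and $\int_0^\infty g(x(t))\,dt\le V(x(0))$. Since $G$ is bounded on that set, $x(t)$ is Lipschitz. Therefore $G(x(t))$ and $g(x(t))$ are uniformly continuous in $t$.

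Lemma~\ref{lm:barbalat} gives $g(x(t))\to0$, so all three terms of \eqref{eq:R} tend to zero. Thus $\omega\to0$ and $s^T\eta\to0$. Also $p\to p^*$, because $\delta p_j(\nabla J_j(p_j)-\nabla J_j(p_j^*))$ is positive for $p_j\ne p_j^*$ and increases as $p_j$ moves away from $p_j^*$ in either direction.

\smallskip
\noindent\textbf{Step 2}: \emph{$f(w(t))\to f(w^*)$.}

Every scalar coordinate $u$ outside $\eta$ obeys the rule
\begin{equation}\label{eq:rule}
u(t)\text{ converges}\quad\Longrightarrow\quad f_u(w(t))\to0 .
\end{equation}
Indeed, if $u$ is reduced, then $f_u\equiv0$. If $u$ is a state with time constant $\tau$, then $f_u=G_u(x(t))$ is uniformly continuous and $\int_0^tf_u=\tau(u(t)-u(0))$, so Lemma~\ref{lm:barbalat} applies. Using \eqref{eq:rule} four times, we obtain
\[
\begin{aligned}
p\to p^*&\ \Rightarrow\ f_p\to0\ \Rightarrow\ \alpha\to\nabla J(p^*)=\alpha^*,\\
\alpha\to\alpha^*&\ \Rightarrow\ f_\alpha\to0\ \Rightarrow\ q\to p^*=q^*,\\
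q\to q^*&\ \Rightarrow\ f_q\to0\ \Rightarrow\ \pi\to\alpha^*=\nabla J(q^*),\\
\omega\to0&\ \Rightarrow\ f_\omega\to0 .
\end{aligned}
\]
The remaining residuals $f_\theta$, $f_\lambda$ and $f_\eta$ depend only on $(q,\omega)$. They therefore tend to $0$, $0$ and $-s$, respectively.

\smallskip
\noindent\textbf{Step 3}: \emph{$x(t)$ converges to an equilibrium, and $\mathbb E$ is stable.}

Let $\bar x\in\mathbb I$ be a cluster point of $x(t)$ as $t\to\infty$. By Step~2 and the continuity of $G$, we have $G_u(\bar x)=0$ for each state coordinate $u$ outside $\eta$, and $G_{\eta_e}(\bar x)=-s_e\le0$ for each state coordinate $\eta_e$. Step~1 gives $s_e\bar\eta_e=0$. Hence $\bar x\in\mathbb E$.

By Lemma~\ref{lm:envelope} and \eqref{eq:completion}, any completion of an equilibrium is a KKT point. Thus \eqref{eq:Vdot} holds with $V$ centered at any point of $\mathbb E$. The $T$-weighted distance to $\mathbb E$ is then nonincreasing along every trajectory, which proves Lyapunov stability. Finally, center $V$ at $\bar x$. It is nonincreasing and tends to zero along a sequence of times, so $x(t)\to\bar x$. \qed

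\subsection{Proof of Theorem~\ref{th:misaligned}}\label{ap:misaligned}

We follow the steps of Appendix~\ref{ap:aligned}, with $w$ given by \eqref{eq:mis-w}. To a KKT point $w^*$ associate the state $x^*:=(q^*,\theta^*,\alpha^*,\lambda^*,\eta^*,0)$, and define $V$ and $g$ by \eqref{eq:Vg}.

\smallskip
\noindent\textbf{Step 1}:
By \eqref{eq:mis-w}, we have $f_p=-f_q$ and $\hat q-q^*=\delta q-f_q/\rho$. Let $c:=\min_jc_j$, so that $R(w)\ge c\|\delta p\|^2$ on $\mathbb I$ by \eqref{eq:strong}. Lemma~\ref{lm:identity} then gives
\begin{align*}
g(x)&=R(w)-\delta p^Tf_q+\frac1\rho\|f_q\|^2\\
&=R(w)-\frac\rho4\|\delta p\|^2+\frac1\rho\Big\|f_q-\frac\rho2\delta p\Big\|^2\\
&\ge\Big(1-\frac{\rho}{4c}\Big)R(w)+\frac1\rho\Big\|f_q-\frac\rho2\delta p\Big\|^2 .
\end{align*}
Since $\rho<4c$, \eqref{eq:Vdot} holds. As before, $x(t)$ is bounded and Lipschitz, and $g(x(t))\to0$. Both terms of the last line therefore tend to zero. The first gives $p\to p^*$, $\omega\to0$ and $s^T\eta\to0$. The second then gives $f_q\to0$.

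\smallskip
\noindent\textbf{Step 2}:
We have $f_p=-f_q\to0$, so both $\alpha$ and $\pi$ tend to $\nabla J(p^*)$. As $\alpha$ and $\omega$ are states, \eqref{eq:rule} applies to them and yields $f_\alpha\to0$ and $f_\omega\to0$. Hence $q\to q^*$, and again $f(w(t))\to f(w^*)$.

\smallskip
\noindent\textbf{Step 3}:
As before, every cluster point $\bar x$ lies in $\mathbb E$. At any equilibrium we have $f_q=0$, hence $f_p=0$ and $q=\hat q$. Every equilibrium is thus the state associated with a KKT point, and \eqref{eq:Vdot} holds with $V$ centered there. This proves the stability of $\mathbb E$, and centering $V$ at $\bar x$ gives $x(t)\to\bar x$. \qed

\begin{thebibliography}{99}

\bibitem{alvarado}
F.~L. Alvarado, J.~Meng, C.~L. DeMarco, and W.~S. Mota, ``Stability analysis of interconnected power systems coupled with market dynamics,'' \emph{IEEE Trans. Power Syst.}, vol.~16, no.~4, pp. 695--701, 2001.

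\bibitem{jokic}
A.~Joki\'c, M.~Lazar, and P.~P. van~den Bosch, ``Real-time control of power systems using nodal prices,'' \emph{Int. J. Electr. Power Energy Syst.}, vol.~31, no.~9, pp. 522--530, 2009.

\bibitem{stegink1}
T.~Stegink, C.~De~Persis, and A.~van~der Schaft, ``A unifying energy-based approach to stability of power grids with market dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, pp. 2612--2622, 2017.

\bibitem{stegink2}
T.~Stegink, A.~Cherukuri, C.~De~Persis, A.~van~der Schaft, and J.~Cort\'es, ``Frequency-driven market mechanisms for optimal dispatch in power networks,'' arXiv:1801.00137.

\bibitem{you}
P.~You, Y.~Jiang, E.~Yeung, D.~F. Gayme, and E.~Mallada, ``On the stability, economic efficiency and incentive compatibility of electricity market dynamics,'' arXiv:2112.05811, 2021. Journal version: \emph{IEEE Trans. Autom. Control}, vol.~70, no.~10, pp. 6815--6830, 2025.

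\bibitem{bacciotti}
A.~Bacciotti and F.~Ceragioli, ``Nonpathological Lyapunov functions and discontinuous Carath\'eodory systems,'' \emph{Automatica}, vol.~42, no.~3, pp. 453--458, 2006.

\bibitem{arrow}
K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{feijer}
D.~Feijer and F.~Paganini, ``Stability of primal-dual gradient dynamics and applications to network optimization,'' \emph{Automatica}, vol.~46, no.~12, pp. 1974--1981, 2010.

\bibitem{cherukuri}
A.~Cherukuri, E.~Mallada, and J.~Cort\'es, ``Asymptotic convergence of constrained primal-dual dynamics,'' \emph{Syst. Control Lett.}, vol.~87, pp. 10--15, 2016.

\bibitem{hauswirth}
A.~Hauswirth, L.~Ortmann, S.~Bolognani, and F.~D\"orfler, ``Limit behavior and the role of augmentation in projected saddle flows for convex optimization,'' arXiv:2010.09496.

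\bibitem{yamashita}
S.~Yamashita, T.~Hatanaka, J.~Yamauchi, and M.~Fujita, ``Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions,'' arXiv:1811.08640.

\bibitem{goebel}
R.~Goebel, ``Stability and robustness for saddle-point dynamics through monotone mappings,'' \emph{Syst. Control Lett.}, vol.~108, pp. 16--22, 2017.

\bibitem{liu}
P.~You, Y.~Liu, and E.~Mallada, ``A function-centric analysis of saddle flow dynamics: Stability and algorithm design,'' arXiv:2409.05290.

\bibitem{barbalat}
I.~Barb\u{a}lat, ``Syst\`emes d'\'equations diff\'erentielles d'oscillations non lin\'eaires,'' \emph{Rev. Math. Pures Appl.}, vol.~4, pp. 267--270, 1959.

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li, \emph{Applied Nonlinear Control}. Prentice Hall, 1991.

\bibitem{muehlebach}
M.~Muehlebach and M.~I. Jordan, ``On constraints in first-order optimization: A view from non-smooth dynamical systems,'' arXiv:2107.08225.

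\bibitem{opial}
Z.~Opial, ``Weak convergence of the sequence of successive approximations for nonexpansive mappings,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, pp. 591--597, 1967.

\bibitem{niederlander}
S.~K. Niederl\"ander, ``On the Arrow--Hurwicz differential system for linearly constrained convex minimization,'' arXiv:2301.00177.

\bibitem{henry}
C.~Henry, ``An existence theorem for a class of differential equations with multivalued right-hand side,'' \emph{J. Math. Anal. Appl.}, vol.~41, pp. 179--186, 1973.

\bibitem{farkas}
B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' arXiv:1411.1611.

\end{thebibliography}

\end{document}
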